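# Smoothed Complexity of the Relaxed Inertial Forward-Backward-Forward Method for Image Inpainting with Few Missing Pixels per Row and Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nuclear norm inpainting of an $M\times N$ image, $M\le N$, whose observed pixels carry independent Gaussian noise. The image and the regularization parameter are arbitrary. The mask is any fixed pattern with at most $\Delta\le cN$ missing pixels in each row and column, where $c$ is a small absolute constant. We prove that, with high probability, the problem has a unique solution and satisfies a quantitative quadratic growth inequality. Consequently the relaxed inertial forward-backward-forward method, started at zero with adaptive stepsize, summable inertia and relaxation parameters in a compact subset of $(0,1]$, reaches relative error $\varepsilon$ in $T\log(2/\varepsilon)$ iterations. The factor $T$ is quasi-polynomial in $N$ and in the ratios between the norm of the image, the regularization parameter and the noise level. It is polynomial if in addition $\Delta\le N^{1-\alpha}$ for a fixed $\alpha>0$, or if the missing pixels fit in a $cN\times cN$ submatrix. No low rank, incoherence or strict complementarity assumption is made. For unrestricted masks, we show that the method without inertia can need $2^N$ iterations in spite of the noise.

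**Keywords.** Forward-backward-forward method; Image inpainting; Linear convergence; Nuclear norm; Smoothed analysis.

## 1. Introduction

A standard convex model for image inpainting and matrix completion is

$$\min_{x\in\mathbb R^{M\times N}}F(x)=f(x)+g(x),\qquad f(x)=\tfrac12\|P_\Omega(x-B)\|^2,\qquad g(x)=\tau\|x\|_*; \tag{1.1}$$

see, e.g., [1, 2, 3]. Here $M\le N$, $\tau>0$, $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. The mask $\Omega$ is the set of observed pixels, and $P_\Omega$ sets all other pixels to zero.

Since $\operatorname{prox}_{\lambda g}$ is singular value thresholding, (1.1) is usually solved by splitting. The forward-backward method

$$x_{n+1}=\operatorname{prox}_{\lambda g}(x_n-\lambda\nabla f(x_n))$$

with $\lambda=1$ is the Soft-Impute algorithm [3]. The forward-backward-forward method of Tseng [4] adds a correction:

$$y_n=\operatorname{prox}_{\lambda g}(x_n-\lambda\nabla f(x_n)),\qquad x_{n+1}=y_n-\lambda(\nabla f(y_n)-\nabla f(x_n)).$$

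Boţ, Sedlmayer and Vuong [5] studied it with relaxation and inertia. Kesornprom and Cholamjiak [1] proposed a projected, relaxed and inertial version with an adaptive stepsize, gave a convergence theorem, and tested it on (1.1). Their theorem does not say how many iterations are needed to compute the missing pixels. The difficulty is that $f$ does not depend on those pixels.

Tseng [6] asked whether nuclear norm regularization satisfies the error bound that yields linear convergence. Zhou and So [7] showed that it does under strict complementarity and can fail otherwise. See [8, 9] for related local results, and [10] for the degeneracy of completion problems. Genericity theorems [11, 12] give regularity for almost all instances, but no bound on the constants. Quantitative results are known for approximately low rank matrices with random masks, under incoherence or related conditions [13, 14, 15]. The recovery theorems for deterministic masks in [16, 17] also impose conditions on the rank and the singular vectors. A photograph need not satisfy any of these conditions, and the solution of (1.1) may have full rank.

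We therefore use the smoothed analysis of Spielman and Teng [18]. Let

$$B=B_0+\sigma G,\qquad \Lambda_0=N+\frac{\|B_0\|+\tau}{\sigma}, \tag{1.2}$$

where $B_0$ is arbitrary, $\sigma>0$, and $G$ has independent standard Gaussian entries. Only $P_\Omega B$ enters (1.1), so this is ordinary sensor noise on the observed pixels. The closest smoothed analyses that we know perturb more of the problem. Anagnostides and Sandholm [19] perturb the whole payoff matrix of a game, and Bhojanapalli et al. [20] perturb the whole cost matrix of a semidefinite program. In (1.2), neither the measurement operator nor the cost of a missing pixel is random.

Suppose that each row and each column has at most $\Delta$ missing pixels, where $\Delta$ is an integer, $1\le\Delta\le cN$, and $c$ is a small absolute constant. Call the mask *boxed* if all missing pixels lie in a submatrix with at most $\Delta$ rows and $\Delta$ columns. Put

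$$\ell=1\ \text{ for a boxed mask},\qquad \ell=\frac{\log N}{\log(N/\Delta)}\ \text{ otherwise}. \tag{1.3}$$

We prove that, with probability at least $1-\Lambda_0^{-N}$, the solution is unique and the method of [1], started at zero with parameters as in Algorithm 3.1, reaches relative error $\varepsilon$ in

$$O\Big((1+\sigma/\tau)\,\Lambda_0^{C\ell^2}\log(2/\varepsilon)\Big)$$

iterations, where $C$ is absolute. This is polynomial for boxed masks, which include holes of any shape. It is also polynomial when $\Delta\le N^{1-\alpha}$ with $\alpha$ fixed, which allows $N^{2-\alpha}$ missing pixels in a square image. In the remaining cases with $\Delta\le cN$ it is quasi-polynomial. To our knowledge, no bound of this kind was known for arbitrary images and deterministic masks. The main step is a growth inequality for (1.1) itself, so it applies to other methods as well.

The proof bounds from below the least singular value of a linear operator built from the dual solution. This is a quantitative form of semidefinite nondegeneracy, or of the Strong Arnold Property [11, 21]. The dual solution depends nonlinearly on the noise, and we obtain small ball estimates for it by resampling part of the noise and using monotonicity. The scheme of combining small ball estimates with nets comes from random matrix theory [22]. Describing a low rank matrix by sparse rows and columns is an idea from the study of minrank [23, 24].

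## 2. Basic Definitions and Lemmas

We write $\|\cdot\|_2$ for the operator norm and $\operatorname{sv}_j$ for the $j$th largest singular value, which is zero if $j$ exceeds the rank. For an orthogonal projection $P$, put $P^\perp=I-P$. The orthogonal projection onto a subspace $\mathcal N$ of matrices is $\pi_{\mathcal N}$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\mathcal W=\ker P_\Omega$ be the space of matrices supported on the missing pixels. A vector is *sparse* if it has at most $\Delta$ nonzero entries. The rows and columns of every $W\in\mathcal W$ are sparse, and $\dim\mathcal W\le N\Delta$.

Problem (1.1) has a solution $x^*$, and $P_\Omega x^*$ is the same for all solutions. The *dual matrix* $Y=Y(B)=\tau^{-1}P_\Omega(B-x^*)$ satisfies the optimality conditions

$$Y\perp\mathcal W,\qquad \|Y\|_2\le1,\qquad \langle Y,x^*\rangle=\|x^*\|_*. \tag{2.1}$$

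From $F(x^*)\le F(P_\Omega B)$ we get

$$\|x^*\|\le\|x^*\|_*\le\sqrt N\|B\|. \tag{2.2}$$

For any $Y$ with $\|Y\|_2\le1$, define

$$L_YD=D-YD^TY,\qquad \gamma_Y(x)=\|x\|_*-\langle Y,x\rangle\ge0.$$

The operator $L_Y$ is linear, and $\|L_YD\|\le2\|D\|$.

**Lemma 2.1.** *Let $\|Y\|_2\le1$. For all $x,D\in\mathbb R^{M\times N}$:*

(1) $\|L_Yx\|^2\le8\|x\|_2\,\gamma_Y(x)$;

(2) *each of $DY^T-YD^T$, $D^TY-Y^TD$, $D-YY^TD$ and $D-DY^TY$ has norm at most $3\|L_YD\|$.*

*Proof.* (1) Take a singular value decomposition $x=U\Sigma V^T$, and put $S=U\Sigma^{1/2}$ and $T=V\Sigma^{1/2}$. Expanding the squares gives

$$\|S-YT\|^2\le2\gamma_Y(x),\qquad \|T-Y^TS\|^2\le2\gamma_Y(x). \tag{2.3}$$

Now use $L_Yx=(S-YT)T^T+YT(T-Y^TS)^T$ and $\|T\|_2^2=\|x\|_2$.

(2) After adding zero rows and changing orthonormal bases, we may assume that $Y=\operatorname{diag}(d_i)$ is square, with $0\le d_i\le1$. Let $D^s$ and $D^a$ be the symmetric and skew parts of $D$. Then

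$$\|L_YD\|^2=\sum_{i,j}\big[(1-d_id_j)^2(D^s_{ij})^2+(1+d_id_j)^2(D^a_{ij})^2\big].$$

We have $|d_i-d_j|\le1-d_id_j$, $d_i+d_j\le1+d_id_j$ and $1-d_i^2\le2(1-d_id_j)$. Hence the $(i,j)$ entry of each of the four matrices is $aD^s_{ij}+bD^a_{ij}$ with $|a|\le2(1-d_id_j)$ and $|b|\le1+d_id_j$. The Cauchy–Schwarz inequality gives the claim. □

**Lemma 2.2.** *Let $Y=Y(B)$ and $0<\kappa\le1$. If $\|L_YD\|\ge\kappa\|D\|$ for all $D\in\mathcal W$, then the solution $x^*$ is unique and, for all $x$,*

$$\|x-x^*\|^2\le18\kappa^{-2}\big(1+\|x\|_2/\tau\big)\big(F(x)-F(x^*)\big).$$

*Proof.* Put $V=x-x^*$. By (2.1),

$$F(x)-F(x^*)=\tfrac12\|P_\Omega V\|^2+\tau\gamma_Y(x).$$

Lemma 2.1(1) gives $L_Yx^*=0$, so $\kappa\|V-P_\Omega V\|\le\|L_Yx\|+2\|P_\Omega V\|$. Therefore

$$\kappa\|V\|\le\sqrt{8\|x\|_2\gamma_Y(x)}+3\|P_\Omega V\|.$$

The Cauchy–Schwarz inequality gives the bound, and uniqueness follows from it. □

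**Lemma 2.3.** [25] *Let $Z$ be a matrix with at most $N$ rows, and let $t\ge0$ be an integer. There are at most $t$ columns of $Z$ such that the orthogonal projection $\Pi$ onto their span satisfies*

$$\|\Pi^\perp Z\|^2\le(t+1)\sum_{j>t}\operatorname{sv}_j(Z)^2\le N^2\operatorname{sv}_{t+1}(Z)^2.$$

**Lemma 2.4.** [26, 27] *A list of $p$ real polynomials in $d$ variables, of degree at most $b\ge1$, takes at most $(8ebp)^d$ sign vectors in $\{-1,0,1\}^p$.*

**Definition 2.1.** A *pair* consists of an orthogonal projection on $\mathbb R^M$ and one on $\mathbb R^N$. Let $\mathcal S(t)$ be the set of pairs in which each range is spanned by at most $t$ sparse vectors. Let $\mathcal P(s,t)$ be the set of pairs in which each range has dimension $s$ and is contained in the span of at most $t$ sparse vectors.

An $\eta$-net of a set is a subset that approximates each element within $\eta$. For pairs, this is meant in each component.

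**Lemma 2.5.** *For $N\ge2$ and $0<\eta\le1/N$, the sets $\mathcal S(t)$ and $\mathcal P(s,t)$ have $\eta$-nets of cardinality at most $\eta^{-Ct\Delta}$ and $\eta^{-Ct(\Delta+s)}$, respectively.*

*Proof.* We may assume $s,t\ge1$, and it suffices to treat one component. There are at most $N^{t\Delta}$ ways to choose positions for the nonzero entries of $t$ sparse vectors. Fix one, and let $V$ have these vectors as columns.

The projections in question are $U(U^TU)^{-1}U^T$, where $U$ has full column rank. For $\mathcal S(t)$, take for $U$ the first $j$ columns of $V$, with $0\le j\le\min\{t,N\}$. For $\mathcal P(s,t)$, take $U=V\Xi$ with $\Xi\in\mathbb R^{t\times s}$. The entries of the projection are quotients $p_{ab}/q$ of polynomials of degree at most $4N$, where $q=\det U^TU>0$. There are at most $t\Delta$ or $t(\Delta+s)$ variables, respectively.

Consider the polynomials $p_{ab}-i(\eta/N)q$ with integers $|i|\le N/\eta+1$. There are at most $5N^3/\eta$ of them. Parameter values with the same sign vector give projections within $\eta$ of each other. Choose one projection for each sign vector and apply Lemma 2.4. □

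## 3. Main Results

We recall the method of [1], written for (1.1).

**Algorithm 3.1.** Let $x_0=x_1$, $\lambda_1>0$ and $\mu\in(0,1)$. Let $\theta_n\ge0$ with $\sum_n\theta_n<\infty$, and let $\rho_n\le1$ with $\inf_n\rho_n>0$. Let $\mathcal C$ be a closed convex set containing the solutions of (1.1), for example the whole space, and let $P_{\mathcal C}$ be the projection onto it. For $n\ge1$:

**Step 1.** $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** $y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n))$ and $v_n=y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n))$.

**Step 3.** $x_{n+1}=P_{\mathcal C}\big((1-\rho_n)w_n+\rho_nv_n\big)$.

**Step 4.** $\lambda_{n+1}=\min\big\{\lambda_n,\ \mu\|y_n-w_n\|/\|\nabla f(y_n)-\nabla f(w_n)\|\big\}$, with $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

Our task is to verify the hypothesis of Lemma 2.2 for the data (1.2). We exclude three structures in turn:

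- approximate null matrices of $L_Y$ that come from $\mathcal W$ and have large rank (Lemma 3.3);
- approximate block decompositions $PY\approx YQ$ built from sparse vectors, with a large block (Lemma 3.4);
- such decompositions with a small block (Lemma 3.7).

Every approximate null matrix in $\mathcal W$ will be shown to produce one of them.

**Conventions.** Dividing $B$, $x$ and $\tau$ by $\sigma$ does not change $Y$, so we take $\sigma=1$ in the lemmas. Fix $\Lambda\ge\Lambda_0$ and put

$$K=\lfloor(N/\Delta)^{1/3}\rfloor,\qquad r=K\Delta,\qquad\text{so that}\qquad Kr\le N/K. \tag{3.1}$$

By taking $c$ small, we may assume that $K$, and hence $N$ and $\Lambda$, exceed any given absolute constant. Let $m=1$ for a boxed mask and $m=\lceil\log N/\log K\rceil$ otherwise. Then $m\le5\ell$.

We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$. Put

$$\xi=\Lambda^{-A_0},\qquad\omega=\xi^{21m}.$$

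Here $A_0\ge40$ is an absolute constant larger than the finitely many exponents hidden in $\lesssim$ below, none of which depends on $A_0$. Thus $a\lesssim b$ implies $a\le b/\xi$.

Let $\mathcal G=\{B:\|B\|\le\Lambda^2\}$. Gaussian concentration gives

$$\mathbb P(B\notin\mathcal G)\le e^{-\Lambda^4/8}\le\Lambda^{-2N}. \tag{3.2}$$

All events below are semialgebraic, hence measurable. If $\mathcal N$ is a fixed subspace and we condition on the coset $B+\mathcal N$, then the coordinates of $B$ along an orthonormal system in $\mathcal N$ are independent Gaussians of variance one. Each lies in a given interval of length $2\eta$ with probability at most $\eta$.

**Lemma 3.1.** *Let $B,\tilde B\in\mathcal G$ have dual matrices $Y,\tilde Y$. Suppose that $E=B-\tilde B$ lies in a subspace $\mathcal N$ with $\|\pi_{\mathcal N}Y\|,\|\pi_{\mathcal N}\tilde Y\|\le\eta^2$. Then there is $W\in\mathcal W$ with*

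$$\|W\|\le\Lambda^3,\qquad\|L_Y(E+W)\|\lesssim\eta.$$

*Proof.* Let $x,\tilde x$ be corresponding solutions, and put

$$W=(x+\tau Y-B)-(\tilde x+\tau\tilde Y-\tilde B).$$

The first bracket equals $\pi_{\mathcal W}(x-B)$, and the second has the same form. Hence $W\in\mathcal W$, and $\|W\|\le\Lambda^3$ by (2.2).

We have $E+W=x-\tilde x+\tau(Y-\tilde Y)$. Take the inner product with $Y-\tilde Y$, which is orthogonal to $W$. By (2.1),

$$\gamma_Y(\tilde x)+\gamma_{\tilde Y}(x)+\tau\|Y-\tilde Y\|^2=\langle E,Y-\tilde Y\rangle\le4\Lambda^2\eta^2.$$

Since $\tau\le\Lambda$, this gives $\tau\|Y-\tilde Y\|\lesssim\eta$. Lemma 2.1(1) gives $L_Yx=0$ and $\|L_Y\tilde x\|\lesssim\eta$. The claim follows. □

**Lemma 3.2.** *Fix a subspace $\mathcal N$, a number $d\ge N\Delta$, and $0<\eta\le\xi$. The probability that the following all hold is at most $\eta^{d-N\Delta}$: $B\in\mathcal G$; $\|\pi_{\mathcal N}Y\|\le\eta^8$; and $\|L_YE\|\ge\eta^2\|E\|$ for all $E$ in some subspace of $\mathcal N$ of dimension at least $d$.*

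*Proof.* Condition on a coset of $\mathcal N$ that meets the event. Fix one point $B$ of the event in that coset, with dual matrix $Y$. The restriction $L$ of $L_Y$ to $\mathcal N$ has at least $d$ singular values that are at least $\eta^2$. Intersect the span of the corresponding left singular vectors with $(L_Y\mathcal W)^\perp$, and call the result $\mathcal R$.

The subspace $\mathcal M=L^*\mathcal R\subset\mathcal N$ has dimension at least $d-N\Delta$. Each unit element of $\mathcal M$ is $L^*R$ for some $R\in\mathcal R$ with $\|R\|\le\eta^{-2}$.

Let $\tilde B$ be any point of the event in the same coset, and take $E,W$ from Lemma 3.1. Then

$$|\langle L^*R,E\rangle|=|\langle R,L_Y(E+W)\rangle|\lesssim\eta^{-2}\eta^4.$$

So each coordinate of $\tilde B$ along an orthonormal basis of $\mathcal M$ is within $\eta$ of that of $B$. The conditional probability is therefore at most $\eta^{d-N\Delta}$. □

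Let $\mathcal D$ be the set of matrices $P^\perp WQ^\perp$ with $W\in\mathcal W$, $\|W\|\le1$, $(P,Q)\in\mathcal P(s,Ks)$ and $0\le s<r$. It contains the unit ball of $\mathcal W$.

**Lemma 3.3.** *For $0<\eta\le\xi$, let $\mathcal E_1(\eta)$ be the event that $B\in\mathcal G$ and some $D\in\mathcal D$ satisfies $\|L_YD\|\le\eta^{11}$ and $\operatorname{sv}_r(D)\ge\eta$. Then $\mathbb P(\mathcal E_1(\eta))\le\xi^{N/20}$.*

*Proof.* By (3.1), $N\Delta+Kr(\Delta+r)\le3rN/K$. Lemma 2.5 and a volumetric net of the unit ball of $\mathcal W$ therefore give an $\eta^{11}$-net of $\mathcal D$ of size at most $\eta^{-CrN/K}$. On $\mathcal E_1(\eta)$, some $D$ in the net satisfies

$$\|L_YD\|\le3\eta^{11},\qquad\operatorname{sv}_r(D)\ge\eta-\eta^{11}. \tag{3.3}$$

Fix $D$ in the net. Let $T(E)=D^TE-E^TD$, a map into the skew $N\times N$ matrices, with adjoint $T^*A=2DA$. Let $\mathcal N$ be the span of the right singular vectors of $T$ whose singular values are at least $\eta^2$. This subspace is not random. We check that (3.3) implies the conditions of Lemma 3.2 with $d=rN/10$.

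Lemma 2.1(2) gives $\|T(Y)\|\le\eta^{10}$, so $\|\pi_{\mathcal N}Y\|\le\eta^8$. Let $S$ be the symmetric part of $Y^TD$. The same lemma gives $\|D-YS\|\le14\eta^{11}$, so $\operatorname{sv}_r(S)\ge\eta/2$.

We claim that the eigenvalues $a_1,\dots,a_N$ of $S$ satisfy $|a_i+a_j|\ge\eta/4$ for at least $rN/10$ pairs $i<j$. Changing all signs if necessary, at least $r/2$ eigenvalues are at least $\eta/2$. If at least $N/2$ eigenvalues are at least $-\eta/4$, pair the first group with the second. Otherwise, pair the eigenvalues below $-\eta/4$ with each other. Either way we get at least $\frac r4(\frac N2-1)\ge rN/10$ pairs.

Hence $\|SA+AS\|\ge\frac\eta4\|A\|$ on a space of skew matrices $A$ of dimension at least $rN/10$. For such $A$, Lemma 2.1(2) gives

$$3\|L_Y(DA)\|\ge\|Y^TDA+AD^TY\|\ge(\eta/4-\eta^{10})\|A\|\ge\tfrac\eta5\|A\|.$$

Put $E_A=\pi_{\mathcal N}(DA)$. By the definition of $\mathcal N$, $\|DA-E_A\|\le\eta^2\|A\|/2$. Therefore

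$$\|L_YE_A\|\ge(\eta/15-\eta^2)\|A\|\ge\eta^2\|A\|\ge\eta^2\|E_A\|.$$

In particular $A\mapsto E_A$ is injective, and Lemma 3.2 applies. The union bound over the net gives $\eta^{rN/10-CrN/K}\le\xi^{N/20}$. □

For a pair $(P,Q)$, let $\mathcal N(P,Q)=\{E:E=PEQ^\perp\}$. The projection of $Y$ onto this space is $PYQ^\perp$, and

$$\|PYQ^\perp\|\le\|PY-YQ\|,\qquad P(L_YE)Q^\perp=E-(PYQ^\perp)E^T(PYQ^\perp) \tag{3.4}$$

for all $E\in\mathcal N(P,Q)$.

**Lemma 3.4.** *Let $\mathcal E_2$ be the event that $B\in\mathcal G$ and $\|PY-YQ\|\le\xi^9$ for some $(P,Q)\in\mathcal P(s,3Kr)$ with $s\ge r$. Then $\mathbb P(\mathcal E_2)\le\xi^{N/20}$.*

*Proof.* Necessarily $s\le3Kr\le N/2$. By Lemma 2.5 and (3.1), $\mathcal P(s,3Kr)$ has a $\xi^9$-net of size at most $\xi^{-CsN/K}$. On $\mathcal E_2$, some pair in one of these nets satisfies $\|PY-YQ\|\le\xi^8$.

For a fixed pair, (3.4) allows us to apply Lemma 3.2 to $\mathcal N(P,Q)$ with $d=s(N-s)\ge sN/2$. Since $N\Delta\le sN/K$,

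$$\mathbb P(\mathcal E_2)\le\sum_{s\ge r}\xi^{sN/2-CsN/K}\le\xi^{N/20}.\qquad\square$$

This argument fails for small $s$, because the missing pixels can outnumber the $s(N-s)$ resampled coordinates. The next two lemmas show that the missing pixels can compensate for only a small part of the resampled noise. The first is deterministic.

**Lemma 3.5.** *Let $\|Y\|_2\le1$ and $(P_0,Q_0)\in\mathcal P(s_0,t_0)$. Let $W_1,\dots,W_k$, with $k\le N$, lie in the unit ball of $\mathcal W$. For an integer $t\ge0$, put*

$$D_i=P_0^\perp W_iQ_0^\perp,\qquad H=\sum_iD_iD_i^T,\qquad\beta=\max_i\|L_YD_i\|,\qquad t'=t+(k+1)s_0.$$

(1) *There are projections $\Pi$ and $\Pi'$, onto the spans of at most $t'$ columns and at most $t'$ rows of the matrices $W_i$ respectively, such that for all $i$,*

$$\|\Pi^\perp W_i\|^2+\|W_i\Pi'^\perp\|^2\lesssim\operatorname{sv}_{t+1}(H)+\beta.$$

(2) *Suppose that $\operatorname{sv}_s(H)\ge h>0$ and $\max\{\operatorname{sv}_{t+1}(H),\beta\}\le h\zeta^2$, where $0<\zeta\le\xi$. Then there are $s'\in[s,t]$ and $(P,Q)\in\mathcal P(s',t_0+t')$ with $\|PY-YQ\|\lesssim\zeta$. Moreover, $\operatorname{ran}P\subset\operatorname{ran}\Pi+\operatorname{ran}P_0$ and $\operatorname{ran}Q\subset\operatorname{ran}\Pi'+\operatorname{ran}Q_0$.*

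*Proof.* Put $H'=\sum_iD_i^TD_i$. We have the identities

$$DD^TY-YD^TD=D(D^TY-Y^TD)+(DY^T-YD^T)D,$$

$$H'-Y^THY=(I-Y^TY)H'+Y^T(YH'-HY),$$

and an analogous one for $H-YH'Y^T$. By Lemma 2.1(2), the matrices $HY-YH'$, $H'-Y^THY$ and $H-YH'Y^T$ all have norm at most $9k\beta$. Since $\|Y\|_2\le1$, it follows that

$$|\operatorname{sv}_j(H)-\operatorname{sv}_j(H')|\le9k\beta\quad\text{for all }j. \tag{3.5}$$

(1) The matrices $[W_1\cdots W_k]$ and $[D_1\cdots D_k]$ differ by

$$P_0[W_1\cdots W_k]+[P_0^\perp W_1Q_0\cdots P_0^\perp W_kQ_0],$$

which has rank at most $(k+1)s_0$. Hence $\operatorname{sv}_{t'+1}([W_1\cdots W_k])^2\le\operatorname{sv}_{t+1}(H)$, and Lemma 2.3 gives $\Pi$. The same argument for the transposes, together with (3.5), gives $\Pi'$.

(2) We have $\operatorname{sv}_s(H)-\operatorname{sv}_{t+1}(H)\ge h/2$, so some $s'\in[s,t]$ satisfies

$$\operatorname{sv}_{s'}(H)-\operatorname{sv}_{s'+1}(H)\ge h/(2N).$$

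Let $P_1$ and $Q_1$ project onto the first $s'$ eigenvectors of $H$ and $H'$. In these eigenbases, $HY-YH'$ has entries $(\operatorname{sv}_i(H)-\operatorname{sv}_j(H'))Y_{ij}$. The $(i,j)$ entry of $P_1Y-YQ_1$ is $\pm Y_{ij}$ if exactly one of $i,j$ is at most $s'$, and is zero otherwise. In the first case, (3.5) gives $|\operatorname{sv}_i(H)-\operatorname{sv}_j(H')|\ge h/(4N)$. Thus $\|P_1Y-YQ_1\|\lesssim\zeta^2$.

Let $R$ project onto $\operatorname{ran}\Pi+\operatorname{ran}P_0$. Then $R^\perp D_i=R^\perp\Pi^\perp W_iQ_0^\perp$. Since $H\succeq\frac h{4N}P_1$, part (1) gives

$$\frac h{4N}\|R^\perp P_1\|^2\le\operatorname{tr}(R^\perp H)=\sum_i\|R^\perp D_i\|^2\lesssim h\zeta^2.$$

In particular $\|R^\perp P_1\|<1$, so $RP_1$ has rank $s'$. Let $P$ project onto its range. Then

$$\|P-P_1\|=\sqrt2\|P^\perp P_1\|\le\sqrt2\|R^\perp P_1\|\lesssim\zeta.$$

Construct $Q$ from $Q_1$ in the same way. The pair $(P,Q)$ has all the stated properties. □

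**Lemma 3.6.** *Let $B\in\mathcal G\setminus(\mathcal E_1(\omega^3)\cup\mathcal E_2)$, $1\le s<r$, $(P_0,Q_0)\in\mathcal P(s,Ks)$ and $k=\lceil r/s\rceil$. Let $W_1,\dots,W_k$ lie in the unit ball of $\mathcal W$ and satisfy $\|L_Y(P_0^\perp W_iQ_0^\perp)\|\le\omega^{33}$. Then some $(\Pi,\Pi')\in\mathcal S(4r)$ satisfies*

$$\|\Pi^\perp W_i\|\le\omega^2,\qquad\|W_i\Pi'^\perp\|\le\omega^2\qquad(1\le i\le k).$$

*Proof.* Note that $k\le r$ and $(k+1)s\le3r$. Define $D_i$ and $H$ as in Lemma 3.5. By part (1) of that lemma with $t=r-1$, it suffices to show that $\operatorname{sv}_r(H)\le\omega^5$. For a boxed mask this is immediate, since $\operatorname{rank}H\le\Delta<r$.

Otherwise $K^m\ge N\ge k$. Put $H_J=\sum_{i\in J}D_iD_i^T$ and $h_a=\omega^6\xi^{-21a}$. We prove by induction on $a$ that

$$\operatorname{sv}_r(H_J)\le h_a\quad\text{whenever }|J|\le K^a. \tag{3.6}$$

For $a=0$ this holds because $B\notin\mathcal E_1(\omega^3)$.

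Let $|J|\le K^{a+1}$, and split $J$ into $K$ sets of size at most $K^a$. Weyl's inequality and the induction hypothesis give

$$\operatorname{sv}_{Kr+1}(H_J)\le Kh_a\le h_{a+1}\xi^{20}.$$

Also $\omega^{33}\le h_{a+1}\xi^{20}$. Suppose that $\operatorname{sv}_r(H_J)>h_{a+1}$. Apply Lemma 3.5(2) to the subfamily $J$ with $t=Kr$, $h=h_{a+1}$ and $\zeta=\xi^{10}$. Since $Ks+Kr+3r\le3Kr$, it gives a pair in $\mathcal P(s',3Kr)$ with $s'\ge r$ and $\|PY-YQ\|\le\xi^9$. This contradicts $B\notin\mathcal E_2$.

So (3.6) holds, and $h_m=\omega^5$ completes the proof. □

**Lemma 3.7.** *Let $\mathcal E_3$ be the event that $B\in\mathcal G\setminus(\mathcal E_1(\omega^3)\cup\mathcal E_2)$ and $\|PY-YQ\|\le\omega^{69}$ for some $(P,Q)\in\mathcal P(s,Ks)$ with $1\le s<r$. Then $\mathbb P(\mathcal E_3)\le\xi^{N/20}$.*

*Proof.* Fix $s$ and $(P,Q)\in\mathcal P(s,Ks)$. Let $\mathcal E$ be the event that $B\in\mathcal G\setminus(\mathcal E_1(\omega^3)\cup\mathcal E_2)$ and $\|PY-YQ\|\le\omega^{68}$. We first show that

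$$\mathbb P(\mathcal E)\le\omega^{sN/3}. \tag{3.7}$$

Condition on a coset of $\mathcal N(P,Q)$ that meets $\mathcal E$, and let $p$ be the conditional probability of $\mathcal E$. Fix $B\in\mathcal E$ in this coset, with dual matrix $Y$. Draw $k=\lceil r/s\rceil$ independent samples $B_1,\dots,B_k$ from the conditional law, and put $E_i=B-B_i$.

Suppose that all $B_i$ lie in $\mathcal E$, which has probability $p^k$. Lemma 3.1 and (3.4) give $W_i\in\mathcal W$ with

$$\|W_i\|\le\Lambda^3,\qquad\|L_Y(E_i+W_i)\|\lesssim\omega^{34}. \tag{3.8}$$

Since $P^\perp Y-YQ^\perp=YQ-PY$, every matrix $Z$ satisfies

$$\|L_Y(P^\perp ZQ^\perp)-P^\perp(L_YZ)Q^\perp\|\le2\|PY-YQ\|\,\|Z\|.$$

Take $Z=E_i+W_i$ and use $P^\perp E_i=0$. This gives $\|L_Y(P^\perp W_iQ^\perp)\|\le\omega^{33}$.

Apply Lemma 3.6 to the matrices $\Lambda^{-3}W_i$, and then pass to a fixed $\omega^2$-net of $\mathcal S(4r)$ of size at most $\omega^{-Cr\Delta}$. Some pair $(\Pi,\Pi')$ in that net satisfies

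$$\|\Pi^\perp W_i\|+\|W_i\Pi'^\perp\|\lesssim\omega^2\qquad(1\le i\le k). \tag{3.9}$$

The subspace

$$\mathcal V=\{v\in\mathbb R^N:\ Qv=0,\ \Pi'v=0,\ \Pi Yv=0\}$$

has dimension at least $N-9r\ge N/2$. For a unit vector $v\in\mathcal V$, (3.4) gives

$$E_iv=PL_Y(E_i+W_i)v+(PYQ^\perp)E_i^T(PYQ^\perp)v-PW_iv+PYW_i^TYv.$$

By (3.8) and (3.9), $\|E_iv\|\lesssim\omega^2$. Let $(u_a)$ and $(v_b)$ be orthonormal bases of $\operatorname{ran}P$ and $\mathcal V$. Then all the numbers $u_a^TE_iv_b$ lie in $[-\omega,\omega]$.

For a fixed pair in the net, $\mathcal V$ does not depend on $B_1,\dots,B_k$. The numbers $u_a^TE_iv_b$ are then at least $ksN/2$ independent Gaussians of variance one. Since $r\Delta\le ksN/K$, we obtain

$$p^k\le\omega^{-Cr\Delta}\,\omega^{ksN/2}\le\omega^{ksN/3}.$$

This proves (3.7).

Finally, $Ks(\Delta+s)\le2sN/K$, so $\mathcal P(s,Ks)$ has an $\omega^{69}$-net of size at most $\omega^{-CsN/K}$. On $\mathcal E_3$, the event $\mathcal E$ occurs for a pair in one of these nets. Hence

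$$\mathbb P(\mathcal E_3)\le\sum_{s\ge1}\omega^{sN/3-CsN/K}\le\xi^{N/20}.\qquad\square$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $M\le N$, $B_0\in\mathbb R^{M\times N}$ and $\sigma,\tau>0$. Fix a mask with at most $\Delta$ missing pixels in each row and column, where $1\le\Delta\le cN$. Let $B$, $\Lambda_0$ and $\ell$ be given by (1.2) and (1.3).*

*For each $\Lambda\ge\Lambda_0$, with probability at least $1-\Lambda^{-N}$, problem (1.1) has a unique solution $x^*$, with $\|x^*\|\le\sigma\Lambda^3$, and*

$$\|x-x^*\|^2\le\Lambda^{C\ell^2}\Big(1+\frac{\|x\|_2}\tau\Big)\big(F(x)-F(x^*)\big)\qquad\text{for all }x\in\mathbb R^{M\times N}. \tag{3.10}$$

*Proof.* The statement is invariant under scaling, so let $\sigma=1$. Put $\eta=\omega^{71m}$. By (3.2) and Lemmas 3.3, 3.4 and 3.7, the event

$$B\in\mathcal G\setminus\big(\mathcal E_1(\omega^3)\cup\mathcal E_1(\eta)\cup\mathcal E_2\cup\mathcal E_3\big) \tag{3.11}$$

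fails with probability at most $\Lambda^{-2N}+4\xi^{N/20}\le\Lambda^{-N}$. Assume (3.11). The bound on $\|x^*\|$ follows from (2.2). Since $\eta^{11}\ge\Lambda^{-C\ell^2}$, Lemma 2.2 reduces the theorem to showing that no $D\in\mathcal W$ has $\|D\|=1$ and $\|L_YD\|\le\eta^{11}$.

Suppose that such a $D$ exists. Put $H=DD^T$, so that $\operatorname{sv}_1(H)\ge1/N$. We use Lemma 3.5(2) with $k=1$, $W_1=D$, $s_0=t_0=0$ and $\zeta=\omega^{70}$. Any pair that it produces satisfies $\|PY-YQ\|\le\omega^{69}$.

If the mask is boxed, then $\operatorname{sv}_{\Delta+1}(H)=0$. Apply the lemma with $s=1$, $t=\Delta$ and $h=1/N$. The ranges of $P$ and $Q$ lie in the column and row spaces of $D$, so they consist of sparse vectors. Thus $(P,Q)\in\mathcal P(s',s')$ with $1\le s'\le\Delta<r$. This gives $B\in\mathcal E_3$, a contradiction.

Otherwise, let $a_*\le m$ be the least integer with $K^{a_*}\ge r$, and put $h_a=\omega^{140a}/N$. We claim that

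$$\operatorname{sv}_{K^a}(H)\ge h_a\qquad(0\le a\le a_*).$$

This holds for $a=0$. Suppose that it holds for some $a<a_*$ and fails for $a+1$, and put $s=K^a<r$. Both $\operatorname{sv}_{Ks+1}(H)$ and $\eta^{11}$ are at most $h_{a+1}=h_a\zeta^2$. The lemma gives a pair in $\mathcal P(s',Ks)$ with $s'\ge s$. If $s'<r$, then $B\in\mathcal E_3$. If $s'\ge r$, then $B\in\mathcal E_2$. Both are excluded, which proves the claim.

It follows that $\operatorname{sv}_r(D)^2\ge\omega^{140m}/N\ge\eta^2$. Hence $B\in\mathcal E_1(\eta)$, which contradicts (3.11). □

**Theorem 3.2.** *Under the assumptions of Theorem 3.1 and on the event given there, let $\{x_n\}$ be generated by Algorithm 3.1 from any starting point. For every $\varepsilon\in(0,1)$, we have $\|x_n-x^*\|\le\varepsilon\|x_1-x^*\|$ whenever*

$$n\ge C_{\rm alg}\,\Lambda^{C\ell^2}\Big(1+\frac{\sigma+\|x_1\|}\tau\Big)\log\frac2\varepsilon. \tag{3.12}$$

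*Here $C$ is absolute, and $C_{\rm alg}$ depends only on $\lambda_1$, $\mu$, $\sum_n\theta_n$ and $\inf_n\rho_n$.*

*Proof.* We let $C_{\rm alg}$ change from line to line. Step 2 gives $(w_n-v_n)/\lambda_n\in\partial F(y_n)$. As in [4, 1], expanding the squares then gives, for every $z$,

$$\|v_n-z\|^2\le\|w_n-z\|^2-\|w_n-y_n\|^2+\|v_n-y_n\|^2-2\lambda_n\big(F(y_n)-F(z)\big). \tag{3.13}$$

Since $\nabla f$ is $1$-Lipschitz, $\lambda_n\ge\underline\lambda:=\min\{\lambda_1,\mu\}$. Call $n$ *regular* if $\lambda_{n+1}\ge\sqrt\mu\,\lambda_n$. At most $J=2\log(\lambda_1/\underline\lambda)/\log(1/\mu)$ indices are not regular. At a regular index, Step 4 gives

$$\|v_n-y_n\|^2\le\mu\|w_n-y_n\|^2. \tag{3.14}$$

At every index, nonexpansiveness of the proximal map and of $P_{\mathcal C}$ gives

$$\|y_n-x^*\|\le b\|w_n-x^*\|,\qquad\|x_{n+1}-x^*\|\le b\|w_n-x^*\|,\qquad b=(2+\lambda_1)^2.$$

Suppose that, for some $q\in[1/2,1]$,

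$$\|x_{n+1}-x^*\|\le q\|w_n-x^*\|\quad\text{at all regular indices}. \tag{3.15}$$

Put $a_n=\max\{\|x_n-x^*\|,\,q\|x_{n-1}-x^*\|\}$. Then $\|w_n-x^*\|\le(1+3\theta_n)a_n$. So $a_{n+1}\le q(1+3\theta_n)a_n$ at regular indices, and the same holds with an extra factor $2b$ at the others. Therefore

$$a_n\le(2b)^Je^{3\sum_j\theta_j}q^{n-1}\|x_1-x^*\|. \tag{3.16}$$

By (3.13) and (3.14), condition (3.15) holds with $q=1$. Hence $\|y_n\|\le C_{\rm alg}(\|x_1\|+\sigma\Lambda^3)$ for all $n$. Now (3.10) gives

$$F(y_n)-F(x^*)\ge\nu\|y_n-x^*\|^2,\qquad\nu^{-1}=C_{\rm alg}\Lambda^{C\ell^2}\big(1+(\sigma+\|x_1\|)/\tau\big).$$

Insert this and (3.14) into (3.13). At regular indices we obtain

$$\|v_n-x^*\|^2\le(1-\delta)\|w_n-x^*\|^2,\qquad\delta=\tfrac12\min\{1-\mu,\,2\underline\lambda\nu\}.$$

By convexity of the squared norm, (3.15) holds with $q^2=1-\delta\inf_n\rho_n$. Then (3.16) gives the result. □

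**Remark 3.1.** Letting $\Lambda\to\infty$ in Theorem 3.1 shows that the solution is almost surely unique. After decreasing $c$, we may assume $N\ge2C\ell^2$. Integrating the tail $\Lambda^{-N}$ then shows that (3.12), with $\Lambda=\Lambda_0$ and a larger $C_{\rm alg}$, also bounds the expected number of iterations.

**Remark 3.2.** Soft-Impute satisfies $\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-2(F(x_{n+1})-F(x^*))$. By (3.10), the bound (3.12) holds for it on the same event.

## 4. Examples in Image Inpainting

We show that neither the noise nor a restriction on the mask can be omitted.

**Example 4.1.** This is a variant of the example in [7]. Let $\tau=1$ and $B=\operatorname{diag}(2,1,0,\dots,0)$, and let only the pixels $(1,2)$ and $(2,1)$ be missing. For

$$x(t)=\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\oplus0,$$

the point $x(0)$ is a solution, with dual matrix $I_2\oplus0$, and $F(x(t))-F(x(0))=t^4/2$. So without noise, (3.10) can fail for every constant, even when $\Delta=1$.

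**Example 4.2.** Let $M=N$ be even, and observe only the two diagonal blocks of size $N/2$. Suppose that both data blocks have operator norm greater than $\tau$. The two block problems have nonzero solutions, whose direct sum $x^*$ solves (1.1). Let $(u_1,v_1)$ and $(u_2,v_2)$ be their leading singular pairs, extended by zeros. Then $x^*+t(u_1v_2^T+u_2v_1^T)$ is also a solution for small $t$. Thus Theorem 3.1 is false with $c=1/2$.

For thin masks, convergence can be exponentially slow on a whole box of data.

**Theorem 4.1.** *There is an absolute constant $\delta>0$ with the following property. Let $M=N\ge4$ and $\tau=1$, and let $\Omega$ consist of the pixels $(i,i)$ and $(i,i+1)$. Suppose that $B_{11},B_{NN}\in[2-\delta,2+\delta]$ and that all other observed values lie in $[\delta,2\delta]$. Then the solution $x^*$ is unique. Algorithm 3.1 with $x_1=0$, $\theta_n=0$, $\lambda_1\le1$ and $\mathcal C=\mathbb R^{N\times N}$ satisfies*

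$$\|x_n-x^*\|\ge\tfrac13\|x^*\|\qquad\text{for all }n\le2^N.$$

*Proof.* All constants in $O(\cdot)$ are absolute. Regard column $j$ as vertex $2j-1$ and row $i$ as vertex $2i$. The observed pixels are the edges of the path $1,2,\dots,2N$. Write $B_k$ and $Y_k$ for the values on the edge $\{k,k+1\}$.

By (2.1), $Y$ is the projection of $P_\Omega B$ onto $\{Y'\perp\mathcal W:\|Y'\|_2\le1\}$. Since the graph is a tree, this convex set is invariant under changing the sign of any one entry. Hence $0\le Y_k\le B_k$.

Factor a solution as $x^*=ST^T$, as in Lemma 2.1, and let $p_k$ be the row of $S$ or $T$ belonging to vertex $k$. With $Y_0=Y_{2N}=0$, (2.3) and the definition of $Y$ give

$$p_k=Y_{k-1}p_{k-1}+Y_kp_{k+1},\qquad\langle p_k,p_{k+1}\rangle=B_k-Y_k. \tag{4.1}$$

Thus $\|p_k\|^2$ is the sum of $Y_j(B_j-Y_j)$ over the edges at $k$, so $\|p_k\|\le2$. The interior edges have $Y_j\le2\delta$. Iterating (4.1) gives

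$$\|p_k\|\le2(4\delta)^{\min\{k-2,\,2N-1-k\}}\qquad(2\le k\le2N-1). \tag{4.2}$$

We next show that every $Y_k$ is positive. Suppose $Y_k=0$. If $k=1$, then $p_1=0$. If $k=2$, then $p_3=Y_3p_4=O(\delta^2)$. The other end of the path is symmetric. For the remaining $k$, both $p_k$ and $p_{k+1}$ are $O(\delta)$. In all cases $B_k=\langle p_k,p_{k+1}\rangle=O(\delta^2)$, which is impossible for small $\delta$.

Since $B_1>1\ge Y_1$, we have $x^*\ne0$. By (4.1), the weighted adjacency matrix of the path has eigenvalue $1$, and its norm is $\|Y\|_2\le1$. By the Perron–Frobenius theorem, we may take the $p_k$ to be positive scalars. They are determined by $Y$ and by $p_1p_2=B_1-Y_1$, so $x^*$ is unique.

From (4.1), $p_1=Y_1p_2$ and $(1-Y_1^2)p_2=Y_2p_3=O(\delta^2)$, while $p_1p_2\ge1-\delta$. Hence $Y_1=1-O(\delta^2)$ and $p_1,p_2=1+O(\delta)$. The same holds at the other end. With (4.2), this gives

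$$x^*=(e_1+e_N)(e_1+e_N)^T+O(\delta).$$

Let $z$ be the rank one matrix obtained by changing the sign of $p_k$ for all $k>N$. Then

$$\|z\|=2+O(\delta),\qquad\|z-x^*\|=2\sqrt2+O(\delta).$$

The nuclear norm is unchanged, and only one observed pixel changes. By (4.2),

$$F(z)-F(x^*)=2B_Np_Np_{N+1}\le4(4\delta)^{2N-3}.$$

Since $\lambda_n\le1$, we have $\|v_n-y_n\|\le\|w_n-y_n\|$. So (3.13) gives

$$\|x_n-z\|^2\le\|z\|^2+8n(4\delta)^{2N-3}=4+O(\delta)\qquad(n\le2^N).$$

Therefore $\|x_n-x^*\|\ge2\sqrt2-2-O(\delta)$. For small $\delta$, this exceeds $\|x^*\|/3=2/3+O(\delta)$. □

If $B_0$ is the centre of this box, with zeros at the missing pixels, and $\sigma=1/N$, then $B$ lies in the box with probability tending to one, while $\Lambda_0$ is polynomial in $N$. So no quasi-polynomial smoothed bound holds for all masks.

## 5. Conclusion

When each row and column misses at most $cN$ pixels, Gaussian noise on the observed pixels gives nuclear norm inpainting a unique solution and a quantitative growth inequality with high probability, whatever the image. The relaxed inertial forward-backward-forward method then has quasi-polynomial smoothed complexity, with logarithmic dependence on the accuracy. The complexity is polynomial for boxed masks and when $\Delta\le N^{1-\alpha}$ for a fixed $\alpha>0$.

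The constants $c$ and $C$ are far from optimal, so the bounds describe asymptotic complexity and do not predict iteration counts for images of practical size. We do not know whether the bound is polynomial for every mask with $\Delta\le cN$, or whether $c$ can be taken arbitrarily close to $1/2$.
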